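\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\newcommand{\rng}[1]{\llbracket #1\rrbracket}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Necessary and Sufficient Condition for Bounded Distributed
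Set-Membership Filtering on Arbitrary Time-Varying Graphs under
Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Distributed Set-Membership Filter (DSMF) is useful over long horizons only
if its set estimates stay bounded. For the classical DSMF, which fuses
estimates by exact intersection, Li, Cong, Wang, Guay and Dong gave a
sufficient condition on fixed graphs. This paper treats linear time-invariant
plants over arbitrary sequences of directed graphs. We identify a condition
with two time scales. Unstable eigenvectors, and unit-circle eigenvectors
reachable from the process noise, must be detected through measurements of
bounded age. For a second explicit family of unit-circle eigenvectors, it is
enough that the measurements were taken after a fixed fraction of the elapsed
time. The condition keeps all sensors bounded whenever the priors and noise
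ranges are uniformly bounded. If the initial and noise ranges also contain
balls of a fixed radius, it is necessary, even for causal filters with
unlimited memory and message size. Under the same assumptions, we find the
exact worst-case growth order at each sensor on fixed, periodic, or uniformly
jointly strongly connected graphs. With noise-free measurements, by contrast,
boundedness of the classical DSMF is undecidable.
\end{abstract}

\section{Introduction}

In distributed set-membership filtering, each sensor maintains a set that is
guaranteed to contain the state of a plant with bounded noise. Sensors
exchange sets rather than measurement histories, so fusion can lose
information. The basic question is when the sets nevertheless stay bounded.

Earlier work on DSMFs falls into two groups.
\begin{itemize}
\item \textbf{Filter design:}
Zonotopic \cite{orihuela,alanwar} and ellipsoidal \cite{liu} filters choose
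their parameters to make the current estimate small. For a particular
distributed interval observer, \cite{khajenejad} characterizes the stability of
the error system.
\item \textbf{Analysis of the exact recursion:}
Cong, Wang and Zhou \cite{cong} bounded the centralized filter by an
observation-information tower. Li \emph{et al.} \cite{li} introduced a
collective version of this tower. For a fixed graph and a nonsingular system
matrix, their Theorem~1 gives boundedness when the unobservable subsystem of
each source component is marginally stable and passes a rank test. This is the
closest result to ours. It has no converse and does not allow links to change.
\end{itemize}

For distributed observers and Kalman filters on fixed graphs, the standard
hypothesis is collective detectability or observability
\cite{park,battistelli}. Time-varying graphs are usually handled through joint
connectivity \cite{wang,mitra}. Mitra \emph{et al.} \cite{mitra} use the age of
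information to obtain noise-free convergence even when the connectivity
intervals grow linearly. They also note that bounded disturbances can cause
unbounded errors once these intervals grow at all. We borrow their notion of
age and determine which ages each mode can tolerate.

Our contributions, for time-invariant plants and exact set operations, are as
follows.
\begin{itemize}
\item We introduce \emph{two-scale detectability} and prove that it makes the
classical DSMF bounded, for any system matrix and any graph sequence. For
nondegenerate ranges (those containing balls of a fixed radius), it is also
necessary for any causal filter to be bounded at all sensors
(Theorem~\ref{thm:main}). This contains \cite[Theorem~1]{li} and supplies its
converse in a coordinate-free form.
\item For nondegenerate ranges, we find the exact worst-case growth order at a
sensor that hears each other sensor either with bounded delay or only during an
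initial period (Theorem~\ref{thm:growth}). We also show why nondegeneracy is
assumed: with noise-free measurements, no computable exact criterion exists
(Theorem~\ref{thm:undec}).
\end{itemize}

Section~\ref{sec:pre} collects notation and Section~\ref{sec:model} states the
problem. The results are in Section~\ref{sec:main}, examples are in
Section~\ref{sec:ex}, and the longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The Euclidean norm and the norms it induces on operators and quotient spaces
are written $\|\cdot\|$. The range of an uncertain variable $\bx$ \cite{nair}
is $\rng{\bx}$, and $D(\cdot)$ is the diameter of a set. Sums and differences
of sets are taken elementwise. The column space of $M$ is $R(M)$, and $\col$
stacks matrices. Kernels and column spaces are taken over $\mathbb{C}$.

For an eigenvalue $\lambda$ of the system matrix $A$, let $\cG_\lambda$ be the
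generalized eigenspace and $\Pi_\lambda$ the spectral projector onto it. For an
$A$-invariant subspace $\cV$, put $\cV^\lambda=\cV\cap\cG_\lambda$.

\subsection{Two Facts from Linear Algebra}
\begin{lemma}\label{lem:la}
(a) For subspaces $\cV_1,\dots,\cV_m$ of a finite-dimensional normed space,
there is a constant $c$ such that, for all $x$,
\[
\dist\Big(x,\bigcap_a\cV_a\Big)\le c\sum_a\dist(x,\cV_a).
\]
(b) If $\cV$ is $A$-invariant, then $\Pi_\lambda\cV=\cV^\lambda$. Moreover,
$\cV^\lambda=\{0\}$ if and only if $\cV\cap\ker(A-\lambda I)=\{0\}$.
\end{lemma}
\begin{IEEEproof}
In finite dimension, seminorms with the same kernel are equivalent, which gives
(a). For (b), $\Pi_\lambda$ is a polynomial in $A$, and a nonzero invariant
subspace contains an eigenvector.
\end{IEEEproof}

\section{System Model and Problem Description}\label{sec:model}

The plant and the sensors $i\in V=\{1,\dots,N\}$ are described by
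\begin{equation}\label{eq:sys}
\bx_{k+1}=A\bx_k+B\mathbf{w}_k,\qquad
\mathbf{y}^i_k=C_i\bx_k+\mathbf{v}^i_k
\end{equation}
for $k\ge0$. The matrices are real, $A\in\mathbb{R}^{n\times n}$ may be
singular, and $C_i=0$ for a sensor that measures nothing. A \emph{realization}
is any choice of $x_0\in\rng{\bx_0}$, $w_k\in\rng{\mathbf{w}_k}$ and
$v^i_k\in\rng{\mathbf{v}^i_k}$. Sensor $i$ starts from a prior
$\cB_i^-(\bx_0)\supseteq\rng{\bx_0}$. We use two assumptions.
\begin{itemize}
\item[(A1)] All priors and noise ranges have diameter at most $c_0$.
\item[(A2)] For some $\delta>0$, each of $\rng{\bx_0}$, $\rng{\mathbf{w}_k}$
and $\rng{\mathbf{v}^i_k}$ contains a closed ball of radius $\delta$.
\end{itemize}
Assumption (A1) is that of \cite{li} and holds throughout. The nondegeneracy
assumption (A2) is used only for lower bounds. It puts no restriction on $B$,
so the process noise may act on a proper subspace. The centers of the balls in
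(A2) form the \emph{central realization}.

At time $k$ the sensors communicate over an arbitrary directed graph $(V,E_k)$.
Let $\cM_i(k)=\{i\}\cup\{j:(j,i)\in E_k\}$. A \emph{walk} from $(l,s)$ to
$(i,k)$, where $0\le s\le k$, is a sequence $l=l_s,\dots,l_k=i$ with
$l_{r-1}\in\cM_{l_r}(r)$ for $s<r\le k$. We write $(l,s)\preceq(i,k)$ if such a
walk exists. The newest measurement of sensor $j$ that can reach sensor $i$ by
time $k$ has time stamp
\[
\tau_{ij}(k)=\max\{s: j\in\cM_l(s)\text{ for some }(l,s)\preceq(i,k)\},
\]
with $\max\emptyset=-1$. Its age is $k-\tau_{ij}(k)$. For real $t\le k$, put
\begin{equation}\label{eq:J}
J_i(k,t)=\{j\in V:\tau_{ij}(k)\ge t\}.
\end{equation}

\begin{definition}[Causal DSMF]
A causal DSMF assigns to each $(i,k)$ a set $\cB_i(\bx_k)$, called a belief.
The belief depends on the realization only through
$\{y^j_t: j\in V,\ t\le\tau_{ij}(k)\}$ and always contains $x_k$.
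\end{definition}

Such a filter may know the whole graph sequence and may forward all raw
measurements.

\begin{definition}[Asymptotic Boundedness \cite{li}]
A DSMF is asymptotically bounded if
$\limsup_{k\to\infty}D(\cB_i(\bx_k))<\infty$ for every $i\in V$ and every
realization.
\end{definition}

The problem is to characterize this property in terms of the matrices in
\eqref{eq:sys} and the graph sequence.

\section{Exact Boundedness Condition for Distributed Set-Membership Filtering}
\label{sec:main}

We first recall the filter and describe the information that its beliefs
retain. We then state the main theorem and two complements.

\subsection{The Classical Filter}

Algorithm~\ref{alg} is the filter of \cite{li} with time-dependent neighbors.
By induction on $k$, it is a causal DSMF.

\begin{algorithm}
\caption{Classical DSMF at sensor $i$ and time $k$}\label{alg}
\begin{algorithmic}[1]
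\STATE \textbf{Prediction} (for $k\ge1$):\\
$\cB_i^-(\bx_k)=A\cB_i(\bx_{k-1})+B\rng{\mathbf{w}_{k-1}}$.
\STATE \textbf{Update:}\\
$\cB_i^+(\bx_k)=\{x\in\cB_i^-(\bx_k): y^i_k-C_ix\in\rng{\mathbf{v}^i_k}\}$.
\STATE \textbf{Fusion:}\\
$\cB_i(\bx_k)=\bigcap_{j\in\cM_i(k)}\cB_j^+(\bx_k)$.
\end{algorithmic}
\end{algorithm}

For this filter, let $\cE_i(k)=\cB_i(\bx_k)-\cB_i(\bx_k)$. The diameter of the
belief is the supremum of $\|e\|$ over $e\in\cE_i(k)$.

\subsection{Observation Information on Two Time Scales}

For $J\subseteq V$, let $C_J=\col(C_j)_{j\in J}$, and let $\cU_J$ be the
unobservable subspace of $(A,C_J)$. Our first bound adapts the tower argument
of \cite{cong,li} to changing graphs and singular $A$.

\begin{proposition}[Bound from Recent Measurements]\label{prop:recent}
For each integer $T\ge0$ there is a constant $c$, depending only on $T$, $c_0$
and the matrices in \eqref{eq:sys}, such that every $e\in\cE_i(k)$ satisfies
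\[
\dist\big(e,\cU_{J_i(k,k-T)}\big)\le c,\qquad
\|\Pi_\lambda e\|\le c\quad(|\lambda|<1).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:recent}.
\end{IEEEproof}

To account for older measurements, define
\[
\cR=R([B\ \ AB\ \cdots\ A^{n-1}B]),\qquad H_\lambda=[A-\lambda I\ \ B].
\]
The space $R(H_\lambda)$ contains $R(A-\lambda I)$, so it is $A$-invariant. It
also contains $R(B)$, and hence $\cR$. Put
$\cH^\lambda=R(H_\lambda)\cap\cG_\lambda$. The \emph{fast} and \emph{slow}
eigenspaces are
\begin{align*}
\cF_\lambda&=
\begin{cases}
\ker(A-\lambda I),&|\lambda|>1,\\
\ker(A-\lambda I)\cap\cR,&|\lambda|=1,
\end{cases}\\
\cS_\lambda&=\ker(A-\lambda I)\cap R(H_\lambda),\qquad|\lambda|=1.
\end{align*}
We say that $J$ \emph{detects} a subspace $\cV$ if $\cV\cap\ker C_J=\{0\}$. An
eigenvector lies in $\ker C_J$ exactly when it lies in $\cU_J$. Thus
Lemma~\ref{lem:la}(b) gives
\begin{equation}\label{eq:equiv}
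\begin{aligned}
J\text{ detects }\cF_\lambda&\iff\cU_J^\lambda=\{0\},&&|\lambda|>1,\\
J\text{ detects }\cF_\lambda&\iff\cU_J^\lambda\cap\cR^\lambda=\{0\},
 &&|\lambda|=1,\\
J\text{ detects }\cS_\lambda&\iff\cU_J^\lambda\cap\cH^\lambda=\{0\},
 &&|\lambda|=1.
\end{aligned}
\end{equation}

\begin{definition}[Two-Scale Detectability]\label{def:two}
The network is two-scale detectable if there are integers $T,k_0\ge0$ and a
number $\eps\in(0,1)$ such that, for all $i\in V$ and $k\ge k_0$:
\begin{itemize}
\item[(F)] $J_i(k,k-T)$ detects $\cF_\lambda$ for every eigenvalue with
$|\lambda|\ge1$;
\item[(S)] $J_i(k,\eps k)$ detects $\cS_\lambda$ for every eigenvalue with
$|\lambda|=1$.
\end{itemize}
\end{definition}

The detecting sensors may change with $k$, and (S) allows ages up to
$(1-\eps)k$. Over such delays, process noise blurs a belief along $\cR$. What
survives is information in the noise-free quotient, given by the map
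\[
\pi:\cG_\lambda\to\cG_\lambda/\cR^\lambda .
\]
We record it in a \emph{tower of sensor groups},
\begin{equation}\label{eq:tower}
\cT_i(k)=\{J_l(s,s-T-1):(l,s)\preceq(i,k),\ s\ge\eps k\}.
\end{equation}
Each member is a group whose recent measurements were fused somewhere upstream
of $(i,k)$.

\begin{proposition}[Gluing the Groups of a Tower]\label{prop:glue}
Suppose that the network is two-scale detectable and $|\lambda|=1$. Then, for
all $i\in V$ and $k\ge k_0/\eps$,
\begin{equation}\label{eq:glue}
\pi\cH^\lambda\cap\bigcap_{J\in\cT_i(k)}\pi\,\cU_J^\lambda=\{0\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:glue}.
\end{IEEEproof}

Because $\pi$ does not commute with intersections, \eqref{eq:glue} does not
follow from (S) alone. The proof uses (F) at every sensor that relays the
information.

\subsection{Characterization of Asymptotic Boundedness}

\begin{theorem}[Exact Boundedness Condition]\label{thm:main}
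Consider \eqref{eq:sys} over an arbitrary graph sequence, under (A1).
\begin{itemize}
\item[(i)] If the network is two-scale detectable, Algorithm~\ref{alg}
satisfies $D(\cB_i(\bx_k))\le c$ for all $i$, $k$ and realizations. The
constant depends only on $T$, $\eps$, $k_0$, $c_0$ and the matrices in
\eqref{eq:sys}.
\item[(ii)] If (A2) also holds, the following are equivalent:
\begin{itemize}
\item[(a)] the network is two-scale detectable;
\item[(b)] Algorithm~\ref{alg} is asymptotically bounded;
\item[(c)] some causal DSMF is asymptotically bounded.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The filter does not need to know $T$ or $\eps$. The equivalence of (b) and (c)
is a distributed analogue of the completeness property of the centralized
disturbance observer in \cite{lido}.

A source component of a fixed graph is a strongly connected component with no
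incoming edge.

\begin{corollary}[Fixed Graphs]\label{cor:fixed}
On a fixed graph, Algorithm~\ref{alg} is asymptotically bounded if, for every
source component $J$ and every eigenvalue $\lambda$, the matrix
$O_\lambda=\col(A-\lambda I,C_J)$ satisfies
\begin{equation}\label{eq:rank}
\begin{aligned}
\rank O_\lambda&=n&&\text{when }|\lambda|>1,\\
\rank(O_\lambda H_\lambda)&=\rank H_\lambda&&\text{when }|\lambda|=1.
\end{aligned}
\end{equation}
Under (A2), this condition is also necessary.
\end{corollary}
\begin{IEEEproof}
For $0\le t\le k-N$, the set $J_i(k,t)$ consists of $i$ and all sensors with a
path to $i$. It contains a source component, and it equals one if $i$ lies in
one. Since $\cF_\lambda\subseteq\cS_\lambda$ for $|\lambda|=1$, two-scale
detectability says that each source component detects $\cF_\lambda$ for
$|\lambda|>1$ and $\cS_\lambda$ for $|\lambda|=1$. This is \eqref{eq:rank}.
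\end{IEEEproof}

\begin{remark}[Relation to \cite{li}]
Theorem~1 of \cite{li} uses an observability decomposition for each source
component. It requires the unobservable block $\tilde A_{\bar o}$ to be
marginally stable and, for $|\lambda|=1$,
\begin{equation}\label{eq:old}
R([\tilde A_{\bar o}-\lambda I\ \ \tilde B_{\bar o}\ \ \tilde A_{21}])
=R(\tilde A_{\bar o}-\lambda I).
\end{equation}
These hypotheses imply \eqref{eq:rank}. Marginal stability gives its first
line. By \eqref{eq:old}, an unobservable vector of $\cS_\lambda$ lies in both
the kernel and the range of $\tilde A_{\bar o}-\lambda I$, so it vanishes by
semisimplicity.

Test \eqref{eq:old} depends on the chosen decomposition. For $A=I_2$,
$B=\col(1,1)$ and $C=[1\ \ 0]$, it fails in the given coordinates although
\eqref{eq:rank} holds. However, \eqref{eq:rank} implies that \emph{some}
decomposition passes. Indeed, for $|\lambda|=1$, it makes $A-\lambda I$ vanish
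on $\cU_J^\lambda$ and gives this space a complement containing
$R(H_\lambda)$. Choose conjugate complements for conjugate eigenvalues. Their
intersection is $A$-invariant and contains $R(B)$, and coordinates adapted to
it satisfy \eqref{eq:old}. So on fixed graphs the gain over \cite{li} is
necessity, independence of coordinates, and singular $A$. The two time scales
separate only when the graph varies.
\end{remark}

\begin{corollary}[Random Link Failures]\label{cor:random}
Assume (A2). Let each edge of a fixed graph be active with probability
$p\in(0,1)$, independently over edges and times. Suppose that every single
sensor detects all $\cF_\lambda$ and every source component detects all
$\cS_\lambda$. Then Algorithm~\ref{alg} is asymptotically bounded for almost
every graph sequence. Otherwise, for almost every graph sequence, no causal
DSMF is asymptotically bounded.
\end{corollary}
\begin{IEEEproof}
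Almost surely, for every $T$, runs of $T+1$ steps without active edges occur
infinitely often. At the end of such a run, $J_i(k,k-T)=\{i\}$. So (F) reduces
to the condition on single sensors. The probability that $[k/2,k]$ contains no
run of $N$ steps with all edges active decays exponentially in $k$. By the
Borel--Cantelli lemma, $J_i(k,k/2)$ eventually consists of $i$ and all sensors
with a path to $i$. So (S) reduces to the condition on source components.
\end{IEEEproof}

\subsection{Growth Order at an Individual Sensor}

Call sensor $i$ \emph{settled} if there are $J\subseteq V$ and an integer $T$
such that, for all $k$,
\[
\tau_{ij}(k)\ge k-T\ \ (j\in J),\qquad \tau_{ij}(k)\le T\ \ (j\notin J).
\]
Every sensor is settled on a fixed, periodic, or uniformly jointly strongly
connected graph sequence. Let $\rho$ be the spectral radius of $A|_{\cU_J}$,
with $\rho=0$ if $\cU_J=\{0\}$. Define
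\[
g(k)=\begin{cases}k^{m-1}\rho^k,&\rho>1,\\ k^d,&\rho\le1.\end{cases}
\]
Here $m$ is the largest size of a Jordan block of $A|_{\cU_J}$ with an
eigenvalue of modulus $\rho$. The exponent $d$ is the least nonnegative integer
such that
\[
(A-\lambda I)^d(\cU_J^\lambda\cap\cH^\lambda)=\{0\}
\quad\text{whenever }|\lambda|=1.
\]

\begin{theorem}[Exact Growth Order]\label{thm:growth}
Let sensor $i$ be settled. There is a constant $c$ such that
Algorithm~\ref{alg} satisfies $D(\cB_i(\bx_k))\le c\,g(k)$ for all $k\ge1$ and
all realizations. Under (A2), there is $c'>0$ such that every causal DSMF
satisfies $1+D(\cB_i(\bx_k))\ge c'g(k)$ for all $k\ge1$ at the central
realization.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:growth}.
\end{IEEEproof}

\subsection{Noise-Free Measurements}

Without (A2), statements (b) and (c) of Theorem~\ref{thm:main} are no longer
equivalent, and (b) has no computable characterization.

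\begin{theorem}[Undecidability without Nondegeneracy]\label{thm:undec}
There are a fixed strongly connected graph with ten sensors, a nonsingular
$A\in\mathbb{Q}^{62\times62}$ and a rational $B$ with the following property.
Let the initial range, the priors and the process-noise ranges be unit boxes,
and let $\rng{\mathbf{v}^i_k}=\{0\}$. Then it is undecidable, given rational
matrices $C_i$, whether Algorithm~\ref{alg} is asymptotically bounded. This
holds even among instances that admit a bounded causal DSMF.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:undec}.
\end{IEEEproof}

\section{Worked Examples}\label{sec:ex}

The examples are solved exactly. All priors and ranges are unit boxes.

\emph{1) The plant of \cite[Section~V]{li}.}
Here $A=\mathrm{diag}(0.99,1.01,0.98,1,0.8,0.9)$, and the fourth row of $B$ is
zero. Hence $\cS_1=\{0\}$, while $\cF_{1.01}$ is the second coordinate axis.
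This axis is detected by sensors $2$, $3$, $5$ and $7$. Over any graph
sequence, Algorithm~\ref{alg} is therefore asymptotically bounded if and only
if
\[
\sup_k\ \min_{j\in\{2,3,5,7\}}\big(k-\tau_{ij}(k)\big)<\infty
\quad\text{for every }i.
\]

\emph{2) Logarithmically many exchanges.}
Let the state $(a,p,r)$ obey
\[
a_{k+1}=a_k+w_k,\quad p_{k+1}=p_k+r_k,\quad r_{k+1}=r_k.
\]
Sensor~1 measures $a$ and sensor~2 measures $a+p$, both with noise. Then
$\cF_1$ is the $a$-axis, which either sensor detects. The space $\cS_1$ is the
$(a,p)$-plane, which requires both. Suppose that they exchange beliefs only at
times $1\le t_1<t_2<\cdots$. By Theorem~\ref{thm:main}, boundedness is
equivalent to $\sup_m t_{m+1}/t_m<\infty$. Thus $t_m=2^m$ suffices, whereas no
causal DSMF is bounded for $t_m=m!$.

\emph{3) The condition concerns the whole network.}
Add to Example~2 a sensor~3 with $C_3=0$. Let the only links be $2\to3$ at
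times $4^m$ and $3\to1$ at times $2\cdot4^m$, for $m\ge0$. Sensor~1 satisfies
(F) and (S) with $\eps=1/8$, but sensor~3 violates (F). If raw measurements
were forwarded, sensor~1 could estimate $p_k$ with bounded error by linear
extrapolation from $p_0$ and $p_{4^m}$.

Now run Algorithm~\ref{alg} at the zero realization, and consider the
trajectories $(a^l_k,k/2,1/2)$ for $l=1,2,3$. Take $a^1_k=0$ and $a^2_k=-k/2$.
Let $a^3$ be piecewise linear, equal to $a^2$ at times $4^m$ and to zero at
times $0$ and $2\cdot4^m$. All slopes lie in $[-1,1]$. Each trajectory fits the
measurements of its sensor, and those of the sender and receiver agree whenever
a link is active. By induction, trajectory $l$ stays in the belief of sensor
$l$. Hence $D(\cB_1(\bx_k))\ge k/2$, and Theorem~\ref{thm:main} cannot be
applied one sensor at a time.

\section{Conclusion}

For linear time-invariant plants with bounded nondegenerate ranges, two-scale
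detectability characterizes boundedness of the classical DSMF on every graph
sequence. In this setting, intersecting beliefs keeps the whole network bounded
whenever any causal scheme can. The upper bounds assume exact set operations.
Which zonotopic or ellipsoidal approximations preserve them is left open.

\appendices

\section{Proof of Proposition~\ref{prop:recent}}\label{app:recent}

In the appendices, $c$ denotes a constant that may change from line to line. It
never depends on $k$ or on the realization.

\begin{lemma}[Backward Tracing]\label{lem:trace}
Let $e\in\cE_i(k)$, and let $l_s,\dots,l_k=i$ be a walk. There are
$e_r\in\cE_{l_r}(r)$, $s\le r\le k$, with $e_k=e$ and
\begin{equation}\label{eq:err}
e_{r+1}=Ae_r+B\omega_r,
\end{equation}
where $\|\omega_r\|\le c_0$. Moreover, $\|C_{l_r}e_r\|\le c_0$, and
$\|e_0\|\le c_0$ if $s=0$.
\end{lemma}
\begin{IEEEproof}
Since $l_r\in\cM_{l_{r+1}}(r+1)$, Algorithm~\ref{alg} gives
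\[
\cB_{l_{r+1}}(\bx_{r+1})\subseteq A\cB_{l_r}(\bx_r)+B\rng{\mathbf{w}_r}.
\]
Taking differences yields \eqref{eq:err} by backward induction. The other
bounds follow from (A1) and
$\cB_l(\bx_r)\subseteq\cB_l^+(\bx_r)\subseteq\cB_l^-(\bx_r)$.
\end{IEEEproof}

Different walks may produce different trajectories ending at the same $e$.

First trace $e$ along the walk that stays at $i$ from time $0$. This gives
\begin{equation}\label{eq:own}
e=A^ke_0+\sum_{r<k}A^{k-1-r}B\omega_r.
\end{equation}
For $|\lambda|<1$, the norms $\|A^r\Pi_\lambda\|$ are summable, so
$\|\Pi_\lambda e\|\le c$. For $k<T+n$, \eqref{eq:own} bounds $e$ itself.

Now let $k\ge T+n$, $j\in J_i(k,k-T)$ and $t=k-T-n$. There is a walk to $(i,k)$
that stays at $j$ during times $t,\dots,t+n-1$. Tracing along it gives
$\|C_je_{t+r}\|\le c_0$ for $0\le r<n$, and
\[
\|e_{t+r}-A^re_t\|\le c\qquad(0\le r\le T+n).
\]
Thus $\|C_jA^re_t\|\le c$ for $0\le r<n$. These $n$ maps have common kernel
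$\cU_{\{j\}}$, so $\dist(e_t,\cU_{\{j\}})\le c$. Invariance of $\cU_{\{j\}}$
and the case $r=T+n$ give $\dist(e,\cU_{\{j\}})\le c$. Finally, apply
Lemma~\ref{lem:la}(a) to $\cU_J=\bigcap_{j\in J}\cU_{\{j\}}$. The constant is
uniform because there are finitely many $J$.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:glue}}\label{app:glue}

Let $\bar\xi$ belong to the left side of \eqref{eq:glue}. For each
$(l,s)\preceq(i,k)$ with $s\ge\eps k$, choose
\[
\xi_{l,s}\in\cU^\lambda_{J_l(s,s-T-1)}\quad\text{with}\quad
\pi\xi_{l,s}=\bar\xi .
\]
We show that these lifts coincide. Suppose that $l'\in\cM_l(s)$ and
$s-1\ge\eps k$, and put $K=J_{l'}(s-1,s-1-T)$. Since
$\tau_{lj}(s)\ge\tau_{l'j}(s-1)$ for all $j$,
\[
K\subseteq J_l(s,s-T-1)\cap J_{l'}(s-1,s-T-2).
\]
Hence $\xi_{l,s}-\xi_{l',s-1}\in\cU_K^\lambda\cap\cR^\lambda$. As
$s-1\ge k_0$, condition (F) at $(l',s-1)$ and \eqref{eq:equiv} show that this
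space is zero. The lifts are therefore constant along walks, and all equal
$\xi:=\xi_{i,k}$.

If $j\in J_i(k,\eps k)$, then $j\in\cM_l(s)$ for some $(l,s)\preceq(i,k)$ with
$s\ge\eps k$. Thus $j\in J_l(s,s-T-1)$ and $\xi\in\cU^\lambda_{\{j\}}$. Also
$\xi\in\cH^\lambda$, because $\pi\xi\in\pi\cH^\lambda$ and
$\ker\pi\subseteq\cH^\lambda$. Consequently
$\xi\in\cU^\lambda_{J_i(k,\eps k)}\cap\cH^\lambda$, which is zero by (S) and
\eqref{eq:equiv}. So $\bar\xi=0$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bounds use the indistinguishability argument that is standard in
worst-case estimation (see, e.g., \cite{garulli}).

\begin{lemma}\label{lem:lower}
Assume (A2). Let $e_0,\dots,e_k$ be a complex solution of \eqref{eq:err}.
Suppose that, for some $b>0$, we have $\|e_0\|\le b$, $\|\omega_t\|\le b$ for
$t<k$, and $\|C_je_t\|\le b$ for all $j$ and $t\le\tau_{ij}(k)$. Then every
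causal DSMF has $D(\cB_i(\bx_k))\ge\delta\|e_k\|/b$ at the central realization.
\end{lemma}
\begin{IEEEproof}
The real or the imaginary part of $(\delta/b)(e,\omega)$ is a real solution
$(e',\omega')$ with $\|e'_k\|\ge\delta\|e_k\|/(2b)$. Perturb the central
realization by adding $\pm e'_0$ to $x_0$, $\pm\omega'_t$ to $w_t$ for $t<k$,
and $\mp C_je'_t$ to $v^j_t$ for $t\le\tau_{ij}(k)$. By (A2), both results are
realizations. Neither changes the data available at $(i,k)$, so the belief
contains both points $x_k\pm e'_k$.
\end{IEEEproof}

Steps 1 and 2 prove (i), and hence (a)$\Rightarrow$(b). The implication
(b)$\Rightarrow$(c) is immediate. Steps 3 and 4 prove (c)$\Rightarrow$(a).

\emph{Step 1: Reduction to one polynomial.}
Let $e\in\cE_i(k)$. By \eqref{eq:own}, we may assume that $k$ exceeds any
threshold that depends only on the parameters listed in (i). It suffices to
bound each $\Pi_\lambda e$. Proposition~\ref{prop:recent} handles
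$|\lambda|<1$. Together with Lemma~\ref{lem:la}(b), it also gives
\begin{equation}\label{eq:fresh}
\dist\big(\Pi_\lambda e,\cU^\lambda_{J_i(k,k-T)}\big)\le c.
\end{equation}
For $|\lambda|>1$, this subspace is zero by (F).

Fix $|\lambda|=1$. The map $\Gamma=(\lambda^{-1}A-I)|_{\cG_\lambda}$ is
nilpotent, with range in $\cH^\lambda$. Let $\bar\Gamma$ be the map it induces
on $\cG_\lambda/\cR^\lambda$. For a trajectory from Lemma~\ref{lem:trace}, the
vectors $z_s=\lambda^{-s}\Pi_\lambda e_s$ satisfy
\begin{equation}\label{eq:z}
z_{s+1}=(I+\Gamma)z_s+\beta_s,\quad\beta_s\in\cR^\lambda,\quad
\|\beta_s\|\le c.
\end{equation}
Since $\pi\beta_s=0$ and $I+\bar\Gamma$ is invertible, $\pi z_s=q(s)$, where
\[
q(s)=(I+\bar\Gamma)^{s-k}\,\pi(\lambda^{-k}\Pi_\lambda e).
\]
By the binomial formula, $q$ is a polynomial in $s$ of degree less than $n$.
It is \emph{the same for every walk}. Proposition~\ref{prop:recent}, with $T+1$
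in place of $T$, therefore yields
\begin{equation}\label{eq:sample}
\dist\big(q(s),\pi\,\cU^\lambda_{J_l(s,s-T-1)}\big)\le c
\quad\text{for }(l,s)\preceq(i,k).
\end{equation}
Moreover, $\|q(0)\|\le c$ and
$q(k)-q(0)\in R(\bar\Gamma)\subseteq\pi\cH^\lambda$. Hence
\begin{equation}\label{eq:H}
\dist(q(k),\pi\cH^\lambda)\le c.
\end{equation}

\emph{Step 2: Interpolation across geometric time windows.}
Put $L=n2^N$, $\gamma=(\eps/4)^L$, $\kappa_1=k$ and
$\kappa_{r+1}=\lfloor\eps\kappa_r/2\rfloor$. For large $k$, we have
$\kappa_L\ge k_0/\eps$ and $\kappa_{r+1}\ge\eps\kappa_r/4$ for $r<L$. The $L$
windows $[\eps\kappa_r,\kappa_r]$ are then at mutual distance at least
$\gamma k$.

Call $J\subseteq V$ \emph{frequent} if $J\in\cT_i(\kappa_r)$ for at least $n$
indices $r\le L$. For such a $J$, use \eqref{eq:sample} and
$(i,\kappa_r)\preceq(i,k)$. They give times $s_1,\dots,s_n$ in distinct windows
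with $\dist(q(s_a),\pi\,\cU_J^\lambda)\le c$. In Lagrange's formula
\[
q(k)=\sum_{a=1}^n q(s_a)\prod_{a'\ne a}\frac{k-s_{a'}}{s_a-s_{a'}},
\]
each product has modulus at most $\gamma^{1-n}$. So every frequent $J$
satisfies
\begin{equation}\label{eq:freq}
\dist(q(k),\pi\,\cU_J^\lambda)\le cn\gamma^{1-n}.
\end{equation}

At most $(n-1)2^N<L$ of the towers contain a set that is not frequent. Thus
some tower $\cT_i(\kappa_r)$ consists entirely of frequent sets. Apply
Proposition~\ref{prop:glue} to this tower. With \eqref{eq:H}, \eqref{eq:freq}
and Lemma~\ref{lem:la}(a), it gives $\|q(k)\|\le c$. The constant is uniform
because there are finitely many families of subsets of $V$.

We have shown that $\dist(\Pi_\lambda e,\cR^\lambda)\le c$. By (F),
$\cR^\lambda$ meets the subspace in \eqref{eq:fresh} only at zero.
Lemma~\ref{lem:la}(a) now gives $\|\Pi_\lambda e\|\le c$, which proves (i).

\emph{Step 3: Necessity of (F).}
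In Steps 3 and 4, constants are also independent of $T$ and $\eps$. Fix a
causal DSMF, and let $\Delta=\limsup_k\max_iD(\cB_i(\bx_k))$ at the central
realization. We show that $\Delta=\infty$ if either condition fails.

Suppose that (F) holds for no $T$ and $k_0$, and fix $T$. For arbitrarily large
$k$, there are $i$, $\lambda$ and a unit vector $\xi\in\cF_\lambda$ such that
$C_j\xi=0$ whenever $\tau_{ij}(k)\ge t_0:=k-T$.

If $|\lambda|>1$, take $e_t=\lambda^{t-t_0}\xi$ and $\omega_t=0$. Then
$\|e_t\|\le1$ for $t\le t_0$. So Lemma~\ref{lem:lower} applies with $b=c$, and
$\|e_k\|=|\lambda|^T$.

If $|\lambda|=1$, then $\xi\in\cR$. Choose inputs $u_0,\dots,u_{n-1}$ of norm
at most $c$ that steer $0$ to $\xi$, and put $u_t=0$ for $t\ge n$. The response
$\phi_t$ has $\phi_0=0$, norm at most $c$, and $\phi_t=\lambda^{t-n}\xi$ for
$t\ge n$. Superpose shifted copies:
\[
e_t=\sum_{s=t_0}^t\lambda^s\phi_{t-s},\qquad
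\omega_t=\sum_{s=t_0}^t\lambda^su_{t-s}.
\]
This solves \eqref{eq:err}, with $\|\omega_t\|\le c$ and $e_t=0$ for
$t\le t_0$. Furthermore,
\[
\big\|e_t-\max\{t-t_0-n+1,0\}\,\lambda^{t-n}\xi\big\|\le c.
\]
Again Lemma~\ref{lem:lower} applies with $b=c$, and $\|e_k\|\ge T-c$.

There are finitely many eigenvalues, so letting $T\to\infty$ gives
$\Delta=\infty$.

\emph{Step 4: Necessity of (S).}
Suppose that (S) holds for no $\eps$ and $k_0$, and fix $\eps$. For arbitrarily
large $k$, there are $i$, $\lambda$ and a unit vector $\xi\in\cS_\lambda$ such
that $C_j\xi=0$ whenever $\tau_{ij}(k)\ge\eps k$. Write
$\xi=(A-\lambda I)\eta+Bu$ with $\|\eta\|,\|u\|\le c$. Substitution shows that
\[
e_t=\frac{\lambda^t\eta+t\lambda^{t-1}\xi}{1+\eps k},\qquad
\omega_t=\frac{\lambda^tu}{1+\eps k}
\]
solve \eqref{eq:err}. If $C_j\xi=0$, then $\|C_je_t\|\le c$ for all $t$.
Otherwise $\tau_{ij}(k)<\eps k$, and $\|e_t\|\le c$ for $t\le\tau_{ij}(k)$.
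Since $\|e_k\|\ge(k-c)/(1+\eps k)$, Lemma~\ref{lem:lower} gives
$\Delta\ge\delta/(c\eps)$. Letting $\eps\to0$ gives $\Delta=\infty$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

We use the following observation. Let $\cV$ be $M$-invariant, and suppose that
$\|z_0\|$, $\|z_{t+1}-Mz_t\|$ and $\dist(z_t,\cV)$ are at most $c$. Then
\begin{equation}\label{eq:obs}
\|z_k\|\le c+c\sum_{t=0}^k\big\|M^t|_{\cV}\big\|.
\end{equation}
Indeed, let $\zeta_t$ be the orthogonal projection of $z_t$ onto $\cV$. Then
$\zeta_{t+1}-M\zeta_t$ is bounded and lies in $\cV$, and summing this recursion
gives \eqref{eq:obs}.

\emph{Upper bound.}
Trace $e\in\cE_i(k)$ along the walk that stays at $i$. Since
$J\subseteq J_i(t,t-T)$, Proposition~\ref{prop:recent} gives
$\dist(e_t,\cU_J)\le c$ for $t\le k$. If $\rho>1$, then \eqref{eq:obs} with
$M=A$ and $\cV=\cU_J$ gives $\|e\|\le ck^{m-1}\rho^k$.

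Let $\rho\le1$. The components with $|\lambda|<1$ are bounded by
Proposition~\ref{prop:recent}. Those with $|\lambda|>1$ are bounded because
$\cU_J^\lambda=\{0\}$. For $|\lambda|=1$, \eqref{eq:z} shows that
$z_t-z_0\in\cH^\lambda$. By Lemma~\ref{lem:la}(a), $z_t$ is within a constant
distance of $\cV=\cU_J^\lambda\cap\cH^\lambda$. If $d=0$, this space is zero.
Otherwise $\Gamma^d\cV=\{0\}$ gives $\|(I+\Gamma)^t|_{\cV}\|\le c(1+t)^{d-1}$.
In both cases $\|z_k\|\le ck^d$ by \eqref{eq:obs}.

\emph{Lower bound.}
If $\rho>1$, take $e_t=A^t\xi$, where $\xi\in\cU_J$ generates a Jordan chain of
length $m$ for an eigenvalue of modulus $\rho$. If $\rho\le1$ and $d=0$, there
is nothing to prove. In the remaining case, choose $|\lambda|=1$ and
$\xi\in\cU_J^\lambda\cap\cH^\lambda$ with $\Gamma^{d-1}\xi\ne0$. Write
$\xi=(A-\lambda I)\eta+Bu$. The solution of \eqref{eq:err} with $e_0=\eta$ and
$\omega_t=\lambda^tu$ is
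\begin{align*}
e_t&=\lambda^t\eta+\sum_{s=0}^{t-1}\lambda^{t-1-s}A^s\xi\\
&=\lambda^t\eta+\lambda^{t-1}\sum_{r=0}^{d-1}\binom{t}{r+1}\Gamma^r\xi .
\end{align*}
For either trajectory, $\|e_k\|\ge g(k)/c$ for large $k$. The outputs $C_je_t$
are bounded for all $t$ when $j\in J$, and for $t\le T$ when $j\notin J$.
Lemma~\ref{lem:lower} proves the claim for large $k$. Decreasing $c'$ covers
the remaining $k$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:undec}}\label{app:undec}

We reduce from the emptiness problem for probabilistic automata. The following
form sharpens a result of Hirvensalo \cite{hirvensalo}.

\begin{lemma}[{\cite[Theorem~6 and Table~1]{rote}}]\label{lem:pfa}
Let $f$ and $h$ be the first two standard unit vectors of $\mathbb{R}^{20}$.
Given column-stochastic $Q_1,Q_2\in\mathbb{Q}^{20\times20}$, it is undecidable
whether some product $Q$ of these matrices satisfies $f^\top Qh>1/20$.
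\end{lemma}

Put $Q_3=20hf^\top$ and $Q_4=0$. The use of the rank-one matrix $Q_3$ is due to
Blondel and Tsitsiklis \cite{blondel}. The state is
$(x^1,x^2,x^3,u,z)\in(\mathbb{R}^{20})^3\times\mathbb{R}^2$, with
\begin{gather*}
x^1_{k+1}=\tfrac12x^3_k+w^1_k,\quad x^2_{k+1}=x^1_k,\quad x^3_{k+1}=x^2_k,\\
u_{k+1}=\tfrac12u_k+w^2_k,\qquad z_{k+1}=z_k+u_k .
\end{gather*}
The system matrix is nonsingular. Sensors $0,\dots,4$ measure
\[
y^0=u-f^\top x^3,\qquad y^j=x^3-Q_jx^1\quad(1\le j\le4),
\]
and relays $0',\dots,4'$ measure nothing. The edges are $j\to j'$ and
$j'\to l$ for all $j,l\in\{0,\dots,4\}$.

The subsystem $(x^1,x^2,x^3,u)$ is Schur stable, so these coordinates are
uniformly bounded in all prior beliefs. Also $u_k=y^0_k+f^\top y^4_k$. A filter
that forwards raw measurements therefore knows $z_k$ with bounded error at
every sensor, so each instance admits a bounded causal DSMF. We show that
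Algorithm~\ref{alg} is asymptotically bounded exactly when the product in
Lemma~\ref{lem:pfa} exists.

\emph{Case 1: $\mu=20f^\top Qh>1$ for some product $Q$.}
Let $\mathcal{P}_k$ collect the $x^3$-components of the sets
$\cB_l^-(\bx_k)-\cB_l^-(\bx_k)$ for $l=0,\dots,4$. These sets are uniformly
bounded. Take $\chi\in\mathcal{P}_{k+2}$ and $1\le j\le4$. Then $\chi$ is the
$x^2$-component of an element of some $\cE_l(k+1)$. By Lemma~\ref{lem:trace},
it is the $x^1$-component of an element of $\cE_{j'}(k)$. Since
$\cB_{j'}(\bx_k)\subseteq\cB_j^+(\bx_k)$, that element has $x^3$-component
$Q_j\chi$, and this vector lies in $\mathcal{P}_k$. Hence
$Q_j\mathcal{P}_{k+2}\subseteq\mathcal{P}_k$.

It follows that products of at most $k/2$ factors map $\mathcal{P}_k$ into a
fixed ball. Because
\[
(Q_3Q)^rQ_3\chi=20\mu^r(f^\top\chi)h,
\]
the numbers $\sigma_k=\sup_{\chi\in\mathcal{P}_k}|f^\top\chi|$ decay
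exponentially. Every element of $\cE_0(k)$ has $|u|=|f^\top x^3|\le\sigma_k$.
Tracing along sensor $0$ bounds its $z$-component by $2+\sum_t\sigma_t$. So
sensor $0$ is bounded. Every other sensor is reached from $0$ in at most three
steps, and is bounded by Lemma~\ref{lem:trace}.

\emph{Case 2: No such product exists.}
Every product of $Q_1,\dots,Q_4$ then has induced $1$-norm at most $20$. This
is clear if it contains $Q_4$ or avoids $Q_3$. Otherwise it equals
\[
20\,P_0hf^\top P_r\prod_{a=1}^{r-1}(20f^\top P_ah),
\]
where the $P_a$ are possibly empty products of $Q_1,Q_2$, and each factor in
parentheses lies in $[0,1]$.

Let $\mathcal{K}$ be the set of $\chi$ with $\|P\chi\|_1\le1/2$ for every
product $P$ of $Q_1,\dots,Q_4$, including the identity. It is invariant under
each $Q_j$ and contains the $1$-norm ball of radius $\theta=1/40$. We claim
that, at the zero realization, all ten prior beliefs at time $k$ contain
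\[
\mathcal{L}_k=\mathcal{K}^3\times[-\theta,\theta]\times[-\theta k,\theta k].
\]
This holds for $k=0$. Assume it for $k$. The only measuring sensor in
$\cM_j(k)$ or $\cM_{j'}(k)$ is $j$. So the fused beliefs of $j$ and $j'$
contain $\mathcal{L}_k\cap\ker C_j$. Given
$(\chi^1,\chi^2,\chi^3,u',z')\in\mathcal{L}_{k+1}$, set
\[
x^1=\chi^2,\quad x^2=\chi^3,\quad u=\frac{z'}{k+1},\quad z=z'-u.
\]
Set $x^3=Q_jx^1$ if $j\ge1$, and $x^3=uf$ if $j=0$. This point lies in
$\mathcal{L}_k\cap\ker C_j$. The noise $(\chi^1-x^3/2,\ u'-u/2)$ lies in the
unit box and maps it to the given point. This proves the claim.

The $z$-axis lies in every $\ker C_j$, so every fused belief has diameter at
least $2\theta k$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{orihuela}
L.~Orihuela, S.~Roshany-Yamchi, R.~A. Garc\'{\i}a, and P.~Mill\'an,
``Distributed set-membership observers for interconnected multi-rate systems,''
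\emph{Automatica}, vol.~85, pp. 221--226, 2017.

\bibitem{alanwar}
A.~Alanwar, J.~J. Rath, H.~Said, K.~H. Johansson, and M.~Althoff,
``Distributed set-based observers using diffusion strategies,''
\emph{J. Franklin Inst.}, vol.~360, no.~10, pp. 6976--6993, 2023.

\bibitem{liu}
L.~Liu, L.~Ma, J.~Guo, J.~Zhang, and Y.~Bo, ``Distributed set-membership
filtering for time-varying systems: A coding--decoding-based approach,''
\emph{Automatica}, vol.~129, 109684, 2021.

\bibitem{khajenejad}
M.~Khajenejad, S.~Brown, and S.~Mart\'{\i}nez, ``Distributed interval observers
for bounded-error LTI systems,'' arXiv:2209.01279, 2022.

\bibitem{cong}
Y.~Cong, X.~Wang, and X.~Zhou, ``Stability of linear set-membership filters
with respect to initial conditions: An observation-information perspective,''
\emph{Automatica}, vol.~172, 111993, 2025.

\bibitem{li}
Y.~Li, Y.~Cong, S.~Wang, M.~Guay, and J.~Dong, ``Asymptotic boundedness of
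distributed set-membership filtering,'' arXiv:2509.14106, 2025.

\bibitem{park}
S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state
omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2,
pp. 561--576, 2017.

\bibitem{battistelli}
G.~Battistelli and L.~Chisci, ``Kullback--Leibler average, consensus on
probability densities, and distributed state estimation with guaranteed
stability,'' \emph{Automatica}, vol.~50, no.~3, pp. 707--718, 2014.

\bibitem{wang}
S.~Wang and M.~Guay, ``Distributed state estimation for jointly observable
linear systems over time-varying networks,'' \emph{Automatica}, vol.~163,
111564, 2024.

\bibitem{mitra}
A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed state
estimation over time-varying graphs: Exploiting the age-of-information,''
\emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, 2022; arXiv:2001.07006.

\bibitem{nair}
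G.~N. Nair, ``A nonstochastic information theory for communication and state
estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~6,
pp. 1497--1510, 2013.

\bibitem{lido}
Y.~Li, Y.~Cong, and J.~Dong, ``Existence and completeness of bounded
disturbance observers: A set-membership viewpoint,''
\emph{IEEE Trans. Autom. Control}, pp. 2762--2769, 2025.

\bibitem{garulli}
A.~Garulli, A.~Vicino, and G.~Zappa, ``Optimal induced norm and set membership
state smoothing and filtering for linear systems with bounded disturbances,''
\emph{Automatica}, vol.~35, no.~5, pp. 767--776, 1999.

\bibitem{hirvensalo}
M.~Hirvensalo, ``Improved undecidability results on the emptiness problem of
probabilistic and quantum cut-point languages,'' in \emph{Proc. SOFSEM}, 2007.

\bibitem{rote}
G.~Rote, ``Probabilistic finite automaton emptiness is undecidable,''
arXiv:2405.03035, version dated June~7, 2024.

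\bibitem{blondel}
V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair
of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol.~41, no.~2,
pp. 135--140, 2000.

\end{thebibliography}
\end{document}
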